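\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\un}{\mathbf{1}}
\newcommand{\rkhs}{\mathcal{H}}
\newcommand{\nh}[1]{\lVert #1\rVert_{\rkhs}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\emp}{\widehat{\mathcal{R}}}
\newcommand{\pen}{^{(\lambda)}}
\newcommand{\hh}{\widehat{h}}
\newcommand{\uh}{\widehat{u}}
\newcommand{\tnk}{t_{n,k}}

\title{A short proof of the SVM guarantee for quantile regression\\ with heavy tailed inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
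\maketitle

\begin{abstract}
Leroux, Dombry and Sabourin bound the excess asymptotic risk of a quantile Support Vector Machine (SVM) trained on the angles of the $k$ largest covariates in a sample. The core of their result is a variance term of order $1/(\lambda k)$, where $\lambda$ is the regularization parameter.

We give a short, self-contained proof. A deterministic inequality reduces the problem to one real random variable, whose mean and upper tail are bounded by elementary arguments. No localization, stability estimate, representer theorem or Talagrand inequality is needed.

The original statement contains an arithmetic slip, and we show that it is false as printed at small failure probabilities $\delta$. Our bound implies the corrected statement, and its coefficient of $\log(1/\delta)$ is optimal for large $k$.
\end{abstract}

\section{Introduction}

Consider $n$ independent copies of a pair $(X,Y)\in\R^d\times\R$, and suppose that a conditional quantile of $Y$ must be predicted where $\lVert X\rVert$ is very large. Under regular variation, the best prediction depends in the limit only on the direction of $X$. Leroux, Dombry and Sabourin \cite{LDS} therefore keep the $k$ observations with the largest covariates and fit an SVM to their directions. Their main guarantee \cite[Theorems 3.1 and 3.3]{LDS} bounds the excess asymptotic risk by a threshold bias, an approximation error and a variance term of order $1/(\lambda k)$. It requires no moment of $Y$.

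Nearly all of the work goes into the variance term. In \cite{LDS}, an intermediate SVM is trained on the exceedances of a deterministic threshold. It is compared with the empirical solution through subdifferentials, and with the population solution through a general representer theorem and Bernstein's inequality in Hilbert spaces. This confines the estimator to a small ball. Talagrand's inequality, a conditioning lemma and a Rademacher bound are then applied on that ball, and four events are intersected.

\paragraph{Related works}
Learning on covariate extremes is studied in \cite{JCS} for classification and in \cite{CHS} for least squares. As in \cite{CHS,LDS}, we pass from order statistics to a deterministic threshold by counting exceedances. Our concentration lemma is a version of McDiarmid's Bernstein-type inequality \cite[Theorem 3.8]{McD}, which is applied to rare events in \cite{GSC,DS,CHS}.

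For an ordinary independent sample, the rate $\log(1/\delta)/(\lambda n)$ is proved in \cite{SSS} with local Rademacher complexities and peeling. The shortest earlier argument we know \cite[Chapter 4]{Bach} uses convexity to localize on a sublevel set of the penalized risk, and then applies the bounded differences inequality. A proof by stability, for general strongly convex Lipschitz losses, was recently derived from a new moment inequality \cite{NN}. These results do not apply directly here, because the $k$ retained points are not an independent sample from the law that defines the target risk.

We borrow two further devices. One is to keep a negative quadratic term inside a supremum, as in the offset Rademacher complexity of \cite{LRS}; see \cite{KRV} for tail bounds and \cite{MZ} for the matching contraction argument. The other is to divide an empirical process by a quadratic weight, as in \cite{MN}, where the mean of the ratio is bounded by peeling.

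\paragraph{Purpose and contributions}
Our contribution is to combine these two devices so that the estimator never has to be located. We divide the empirical process by $w(u)=(r^2+\nh{u}^2)/(2r)$ and take the supremum over the whole Hilbert space. This weight does three things.
\begin{enumerate}
\item It dominates $\nh{u}$, so the ratio has bounded differences and the error due to the random threshold can be absorbed in the same random variable.
\item It is quadratic, so the mean of the ratio is bounded by completing a square.
\item Its quadratic part cancels exactly against the strong convexity of the SVM objective. What remains is the desired bound.
\end{enumerate}
The proof uses one deviation inequality, once. The auxiliary lemmas are standard, and each is proved below in a few lines.

We also settle the leading constant. Two terms are divided by $\sqrt k$ once too often in the last display of the proof of \cite[Theorem 3.3]{LDS}, and the error is carried into the statement. That statement cannot be proved as printed (Proposition~\ref{prop:sharp}). We prove a stronger form of the corrected statement under the same hypotheses (Corollary~\ref{cor:compare}). The rates in \cite{LDS} are unaffected.

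Section~\ref{sec:framework} recalls the setting and Section~\ref{sec:stats} states the guarantees. The proofs are in the Appendix, with the main argument in Section~\ref{app:main}.

\section{Framework}\label{sec:framework}

The setting is that of \cite{LDS}. Fix a norm $\lVert\cdot\rVert$ on $\R^d$ with unit sphere $\mathbb S$, put $\theta(x)=x/\lVert x\rVert$, and assume $\PP(X=0)=0$.

\subsection{Quantile regression}

Fix $\tau\in(0,1)$ and set $L=\max(\tau,1-\tau)$. The pinball loss is $\ell_\tau(y,z)=(z-y)_+-\tau(z-y)$, and its modified version is
\[
\ell'_\tau(y,z)=\ell_\tau(y,z)-\ell_\tau(y,0)=\int_0^z(\un_{y\le s}-\tau)\,\mathrm ds .
\]
As a function of $z$, it is convex, $L$-Lipschitz and zero at the origin. By Fubini's theorem,
\begin{equation}\label{eq:elicit}
\EE[\ell'_\tau(Y,z)\mid X=x]=\int_0^z\big(\PP(Y\le s\mid X=x)-\tau\big)\,\mathrm ds .
\end{equation}
The right side is smallest at the conditional quantile $q(x)=\inf\{s:\PP(Y\le s\mid X=x)\ge\tau\}$.

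\subsection{The extreme covariate setting}

For measurable $f$ with $\EE|f(X)|<\infty$, the conditional and asymptotic risks are
\[
\risk_t(f)=\EE\big[\ell'_\tau(Y,f(X))\,\big|\,\lVert X\rVert\ge t\big],
\qquad
\risk_\infty(f)=\limsup_{t\to\infty}\risk_t(f).
\]
Their infima are denoted by $\risk_t^*$ and $\risk_\infty^*$. We state the regular variation hypothesis of \cite{LDS} in its weak convergence form.

\begin{assumption}[Regular variation in the covariate]\label{ass:rv}
As $t\to\infty$, the law of $(X/t,Y)$ given $\lVert X\rVert\ge t$ converges weakly to the law $P_\infty$ of a pair $(X_\infty,Y_\infty)$, where $\lVert X_\infty\rVert$ is a Pareto variable independent of $(\theta(X_\infty),Y_\infty)$.
\end{assumption}

Write $\risk_{P_\infty}$, $\risk^*_{P_\infty}$ and $q_{P_\infty}$ for the risk, its infimum and the conditional quantile under $P_\infty$. By independence, $q_{P_\infty}(x)$ depends only on $\theta(x)$.

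\begin{assumption}[Regularity of the limit quantile]\label{ass:reg}
The function $q_{P_\infty}$ is continuous on $\R^d\setminus\{0\}$, and
$\eta_t:=\EE\big[|q(X)-q_{P_\infty}(X)|\,\big|\,\lVert X\rVert\ge t\big]\to0$ as $t\to\infty$.
\end{assumption}

These assumptions serve only to identify the asymptotic risk, through the following result \cite[Theorem 2.1]{LDS}. For completeness, Appendix~\ref{app:limit} gives a condensed form of the original argument.

\begin{theorem}[Limit of the conditional risks]\label{thm:limit}
Under Assumptions~\ref{ass:rv} and~\ref{ass:reg}, $\risk_t(h\circ\theta)\to\risk_{P_\infty}(h\circ\theta)$ for every continuous $h\colon\mathbb S\to\R$, and
\[
\lim_{t\to\infty}\risk_t^*=\risk_{P_\infty}^*=\risk_\infty^*=\risk_\infty(q_{P_\infty}).
\]
\end{theorem}

\subsection{Notations and algorithm}

Let $\rkhs$ be the reproducing kernel Hilbert space of a continuous kernel $K$ on $\R^d$ bounded by $1$, so that $|h(x)|=|\langle h,K(x,\cdot)\rangle|\le\nh h$. This space is separable. All suprema over $\rkhs$ below are of continuous functions, and are therefore measurable. For $h\in\rkhs$ and any risk $\risk$, we abbreviate $\risk(h\circ\theta)$ to $\risk(h)$. Given $\lambda>0$, we put $\risk\pen(h)=\risk(h)+\lambda\nh h^2$.

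Let $(X_i,Y_i)_{i\le n}$ be independent copies of $(X,Y)$. Sort them so that $\lVert X_{(1)}\rVert\ge\dots\ge\lVert X_{(n)}\rVert$, breaking ties by index. For $1\le k\le n$, the empirical risk is
\[
\emp_k(h)=\frac1k\sum_{i=1}^k\ell'_\tau\big(Y_{(i)},h(\theta(X_{(i)}))\big).
\]
The estimator of \cite[Algorithm 2]{LDS} is the minimizer $\hh$ of $\emp_k\pen$ over $\rkhs$. Finally, $\tnk$ is the $(1-k/n)$-quantile of $\lVert X\rVert$. As in \cite{LDS}, it is understood that
\begin{equation}\label{eq:threshold}
\PP(\lVert X\rVert\ge\tnk)=k/n,
\end{equation}
which is automatic when $\lVert X\rVert$ has no atoms.

\section{Statistical guarantees}\label{sec:stats}

\subsection{Preliminary results on SVM solutions}

Strong convexity is the only property of the SVM objective that we need.

\begin{lemma}[Quadratic growth]\label{lem:convex}
Let $\risk\colon\rkhs\to\R$ be convex and $L$-Lipschitz, with $\risk(0)=0$. Then $\risk\pen$ has a unique minimizer $g$. It satisfies $\nh g\le L/\lambda$ and
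\begin{equation}\label{eq:growth}
\risk\pen(h)-\risk\pen(g)\ge\lambda\nh{h-g}^2,\qquad h\in\rkhs .
\end{equation}
\end{lemma}

The lemma applies to $\emp_k$, $\risk_{\tnk}$ and $\risk_\infty$. The corresponding minimizers are denoted by $\hh$, $h^*$ and $h^*_\infty$.

\subsection{Decomposition of the excess asymptotic risk}

The threshold bias, the approximation error and the variance term are
\begin{align*}
B(n,k,\lambda)&=2\sup_{\nh h\le L/\lambda}\big|\risk_{\tnk}(h)-\risk_\infty(h)\big|,\\
\mathcal A_2^\infty(\lambda)&=\risk_\infty\pen(h^*_\infty)-\risk_\infty^*,\\
D(n,k,\lambda)&=\risk_{\tnk}\pen(\hh)-\risk_{\tnk}\pen(h^*).
\end{align*}
The next statement is \cite[Theorem 3.1]{LDS}.

\begin{theorem}[Bias-variance decomposition]\label{thm:dec}
Almost surely,
\[
\risk_\infty(\hh)+\lambda\nh{\hh}^2-\risk_\infty^*\le B(n,k,\lambda)+\mathcal A_2^\infty(\lambda)+D(n,k,\lambda).
\]
\end{theorem}

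\subsection{Bounding the variance term}\label{sec:variance}

Set $\xi_i=(\theta(X_i),Y_i)$ if $\lVert X_i\rVert\ge\tnk$, and $\xi_i=\varnothing$ otherwise. The $\xi_i$ are independent, and $N=\#\{i:\xi_i\ne\varnothing\}$ is binomial with mean $k$. For $u\in\rkhs$ and $(\omega,y)\in\mathbb S\times\R$, define
\[
f_u(\omega,y)=\frac{\ell'_\tau\big(y,h^*(\omega)+u(\omega)\big)-\ell'_\tau\big(y,h^*(\omega)\big)}{L},
\qquad f_u(\varnothing)=0 .
\]
The Lipschitz property of the loss gives
\begin{equation}\label{eq:lip}
|f_u(\omega,y)-f_v(\omega,y)|\le|u(\omega)-v(\omega)|,\qquad |f_u|\le\nh u .
\end{equation}
We work with the centered process
\[
Z(u)=\sum_{i=1}^n\big(\EE f_u(\xi_i)-f_u(\xi_i)\big),\qquad u\in\rkhs,
\]
and use two elementary facts.

\begin{lemma}[Mean of the penalized supremum]\label{lem:mean}
For every $\gamma>0$,
\[
\EE\sup_{u\in\rkhs}\big[Z(u)-\gamma\nh u^2\big]\le k/\gamma .
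\]
\end{lemma}

\begin{lemma}[Bounded differences for rare observations]\label{lem:tail}
Let $T$ be a real measurable function of $(\xi_1,\dots,\xi_n)$ that changes by at most $c$ when any one argument is replaced by $\varnothing$. For every $x>0$, with probability at least $1-e^{-x}$,
\[
T\le\EE T+c\big(\sqrt{2kx}+x/3\big).
\]
\end{lemma}

For a suitable $r>0$, we apply them to the single random variable
\begin{equation}\label{eq:T}
T=\sup_{u\in\rkhs}\frac{Z(u)}{w(u)}+|N-k|,
\qquad\text{where}\quad
w(u)=\frac{r^2+\nh u^2}{2r}\ge\nh u .
\end{equation}
This yields the main result.

\begin{theorem}[Control of the variance term]\label{thm:main}
Let $1\le k\le n$, $\lambda>0$ and $\delta\in(0,1)$, and put
\[
\kappa(k,\delta)=\frac52+\sqrt{2\log(1/\delta)}+\frac{\log(1/\delta)}{3\sqrt k}.
\]
With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\lambda\nh{\hh-h^*}^2\le D(n,k,\lambda)\le\frac{L^2\kappa(k,\delta)^2}{\lambda k},
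\end{equation}
and consequently
\begin{equation}\label{eq:oracle}
\risk_\infty(\hh)+\lambda\nh{\hh}^2-\risk_\infty^*\le B(n,k,\lambda)+\mathcal A_2^\infty(\lambda)+\frac{L^2\kappa(k,\delta)^2}{\lambda k}.
\end{equation}
\end{theorem}

If $\mathcal A_2^\infty(\lambda)=O(\lambda^\beta)$ and $\lambda=k^{-1/(\beta+1)}$, the last two terms of \eqref{eq:oracle} are $O(k^{-\beta/(\beta+1)})$. This is the rate obtained in \cite{LDS}.

\subsection{Comparison of the constants}\label{sec:constants}

With $x=\log(1/\delta)$, define
\begin{align*}
C(k,\delta)&=1+3\sqrt{\frac x2}+\frac{3x}{2\sqrt k},
&D_2&=\frac{L^2}{\lambda k}\,C(k,\delta)\Big(3+\sqrt{\frac{2x}{k}}+\frac{16x}{3k}\Big),\\
D_1&=\frac{L^2}{\lambda k}\Big(\sqrt{\frac x2}+\frac{x}{3\sqrt k}\Big)^2,
&D_2'&=\frac{L^2}{\lambda k}\,C(k,\delta)\Big(3+\sqrt{2x}+\frac{16x}{3\sqrt k}\Big).
\end{align*}
As printed, \cite[Theorem 3.3]{LDS} asserts that $D(n,k,\lambda)\le D_1+D_2$ with probability at least $1-4\delta$. In place of $D_2$, the estimates in \cite[Appendix C.4]{LDS} give
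\[
\frac{3L\rho}{\sqrt k}+L\rho\Big(\sqrt{\frac{2x}{k}}+\frac{16x}{3k}\Big),
\qquad \rho=\frac{L\,C(k,\delta)}{\lambda\sqrt k}.
\]
This quantity equals $D_2'$; the slip occurs when $1/\sqrt k$ is factored out. The corrected bound is thus $D_1+D_2'$, and Theorem~\ref{thm:main} implies it even without the term $D_1$.

\begin{corollary}[Recovering the original bounds]\label{cor:compare}
Let $\delta\in(0,1)$.
\begin{enumerate}
\item With probability at least $1-3\delta$, $D(n,k,\lambda)\le D_2'$.
\item With probability at least $1-\delta$, $\nh{\hh-h^*}\le L\,C(k,\delta/3)/(\lambda\sqrt k)$. This is \cite[Theorem 3.2]{LDS}.
\item If $\delta\le1/4$, then with probability at least $1-\delta$, $D(n,k,\lambda)\le4D_1+2D_2$.
\end{enumerate}
\end{corollary}

As $k\to\infty$, $\kappa(k,\delta)^2$ tends to $2x+5\sqrt{2x}+25/4$. The leading coefficient $2$ cannot be lowered.

\begin{proposition}[Optimality of the leading constant]\label{prop:sharp}
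Let $0<c<2$, $d=1$, $\tau=1/2$, $\lambda=1$ and $K\equiv1$. There exist an integer $m$ and a law for $(X,Y)$ satisfying Assumptions~\ref{ass:rv} and~\ref{ass:reg} such that, for all sufficiently small $\delta$,
\[
\lim_{k\to\infty}\PP\Big(D(mk,k,\lambda)>\frac{cL^2\log(1/\delta)}{\lambda k}\Big)>4\delta .
\]
\end{proposition}

In units of $L^2/(\lambda k)$, the printed bound $D_1+D_2$ tends to $x/2+9\sqrt{x/2}+3$, which is less than $x$ for large $x$. Taking $c=1$ shows that it fails for small $\delta$ and large $k$. Taking $c$ close to $2$ shows that the factor $4$ in item~3 of Corollary~\ref{cor:compare} is optimal.

\appendix

\section{Proof of the result in Section~\ref{sec:framework}}\label{app:limit}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
The map $(x,y)\mapsto\ell'_\tau(y,h(\theta(x)))$ is bounded and continuous on $\{\lVert x\rVert\ge1\}\times\R$, so the first claim follows from Assumption~\ref{ass:rv}. It applies in particular to $q_{P_\infty}$, which is angular and continuous, hence bounded.

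For large $t$ we have $\eta_t<\infty$, so $q(X)\un_{\lVert X\rVert\ge t}$ is integrable and \eqref{eq:elicit} gives $\risk_t^*=\risk_t(q\un_{\lVert\cdot\rVert\ge t})$. Likewise $\risk^*_{P_\infty}=\risk_{P_\infty}(q_{P_\infty})$. By the Lipschitz property, $|\risk_t^*-\risk_t(q_{P_\infty})|\le L\eta_t\to0$. Hence $\risk_t^*\to\risk_\infty(q_{P_\infty})=\risk^*_{P_\infty}$. Every admissible $f$ satisfies $\risk_\infty(f)\ge\lim_t\risk_t^*$, with equality for $f=q_{P_\infty}$, so this limit is also $\risk_\infty^*$.
\end{proof}

\section{Proofs of the results in Section~\ref{sec:stats}}

Throughout, we write $t=\tnk$, $B=B(n,k,\lambda)$ and $D=D(n,k,\lambda)$.

\subsection{Proofs of Lemma~\ref{lem:convex} and Theorem~\ref{thm:dec}}

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
The function $\risk\pen$ is continuous and bounded below by $-L^2/(4\lambda)$. For $g,h\in\rkhs$ and $s\in(0,1)$,
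\[
\risk\pen\big((1-s)g+sh\big)\le(1-s)\risk\pen(g)+s\risk\pen(h)-\lambda s(1-s)\nh{h-g}^2 .
\]
With $s=1/2$, this shows that minimizing sequences are Cauchy, so a minimizer $g$ exists. For this $g$, bound the left side below by $\risk\pen(g)$, divide by $s$ and let $s\to0$. This gives \eqref{eq:growth}, and hence uniqueness. Finally, $\risk\pen(g)\le\risk\pen(0)=0$ gives $\lambda\nh g^2\le L\nh g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dec}]
Both $\hh$ and $h^*_\infty$ have norm at most $L/\lambda$, and $h^*$ minimizes $\risk_t\pen$. Therefore
\[
\risk_\infty\pen(\hh)\le\risk_t\pen(\hh)+B/2
\le\risk_t\pen(h^*_\infty)+D+B/2
\le\risk_\infty\pen(h^*_\infty)+D+B .\qedhere
\]
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:mean} and~\ref{lem:tail}}

\begin{proof}[Proof of Lemma~\ref{lem:mean}]
Let $(\xi_i')$ be an independent copy of $(\xi_i)$, and let $(\sigma_i)$ be independent uniform signs, independent of both. By Jensen's inequality and symmetry, the expectation to be bounded is at most
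\[
\EE\sup_u\Big[\sum_i\sigma_i\big(f_u(\xi_i')-f_u(\xi_i)\big)-\gamma\nh u^2\Big]
\le\EE\sup_u\Big[2\sum_i\sigma_if_u(\xi_i)-\gamma\nh u^2\Big],
\]
where half of the penalty has been assigned to each sample.

Let $\Phi_i=K(\theta(X_i),\cdot)\un_{\xi_i\ne\varnothing}$. Following \cite{MZ}, we replace $f_u(\xi_i)$ by $\langle\Phi_i,u\rangle$, one index at a time. Fix $i$, condition on everything except $\sigma_i$, and collect all other terms, including the penalty, in $A(u)$. By \eqref{eq:lip},
\begin{align*}
\EE_{\sigma_i}\sup_u\big[A(u)+2\sigma_if_u(\xi_i)\big]
&=\sup_{u,v}\Big[\frac{A(u)+A(v)}2+f_u(\xi_i)-f_v(\xi_i)\Big]\\
&\le\sup_{u,v}\Big[\frac{A(u)+A(v)}2+|\langle\Phi_i,u-v\rangle|\Big]\\
&=\EE_{\sigma_i}\sup_u\big[A(u)+2\sigma_i\langle\Phi_i,u\rangle\big].
\end{align*}
In the last step, the absolute value is removed by exchanging $u$ and $v$. After $n$ replacements, completing the square gives
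\[
\EE\sup_u\Big[2\Big\langle\sum_i\sigma_i\Phi_i,u\Big\rangle-\gamma\nh u^2\Big]
=\frac1\gamma\,\EE\Big\lVert\sum_i\sigma_i\Phi_i\Big\rVert_\rkhs^2
=\frac1\gamma\sum_i\EE\nh{\Phi_i}^2\le\frac k\gamma .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
We may take $c=1$. The hypothesis makes $T$ bounded. Let $\EE_i$ denote expectation given $\xi_1,\dots,\xi_i$, let $T_i$ be $T$ with $\xi_i$ replaced by $\varnothing$, and put $V_i=\EE_i[T-T_i]$. Then $|V_i|\le\un_{\xi_i\ne\varnothing}$. Since $\EE_iT_i=\EE_{i-1}T_i$, we have $T-\EE T=\sum_i(V_i-\EE_{i-1}V_i)$.

Let $\phi(s)=e^s-1-s$ and $0<s<3$. The power series of $\phi$ gives $\phi(sV_i)\le\phi(s)\un_{\xi_i\ne\varnothing}$ and $\phi(s)\le s^2/(2-2s/3)$. Using $\log z\le z-1$,
\[
\log\EE_{i-1}e^{s(V_i-\EE_{i-1}V_i)}\le\EE_{i-1}\phi(sV_i)\le\frac kn\,\phi(s).
\]
Thus $\EE e^{s(T-\EE T)}\le e^{k\phi(s)}$. By Markov's inequality, with probability at least $1-e^{-x}$,
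\[
T-\EE T\le\frac xs+\frac{k}{2(1/s-1/3)} .
\]
Choose $1/s=1/3+\sqrt{k/(2x)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Write $\kappa=\kappa(k,\delta)$ and $\uh=\hh-h^*$. Define $w$ and $T$ by \eqref{eq:T}, with $r=L\kappa/(\lambda\sqrt k)$.

\medskip\noindent\textbf{Step 1: reduction to $T$.}
By \eqref{eq:growth}, $\lambda\nh{\uh}^2\le\emp_k\pen(h^*)-\emp_k\pen(\hh)$. When $D$ is added to both sides, the penalties on the right cancel:
\[
D+\lambda\nh{\uh}^2\le\big[\risk_t(\hh)-\risk_t(h^*)\big]-\big[\emp_k(\hh)-\emp_k(h^*)\big].
\]
By \eqref{eq:threshold}, the first bracket is $\frac Lk\sum_{i\le n}\EE f_u(\xi_i)$ evaluated at $u=\uh$. The second is $L/k$ times the sum of $f_{\uh}$ over the first $k$ sorted observations. The sum $\sum_{i\le n}f_{\uh}(\xi_i)$ runs over the first $N$ sorted observations, so the two sums differ by $|N-k|$ terms, each bounded by $\nh{\uh}$ in absolute value. Hence
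\begin{equation}\label{eq:basic}
D+\lambda\nh{\uh}^2\le\frac Lk\Big(Z(\uh)+|N-k|\,\nh{\uh}\Big)\le\frac Lk\,T\,w(\uh).
\end{equation}

\noindent\textbf{Step 2: the mean of $T$.}
Let $M=\sup_u\big[Z(u)-\sqrt k\,\nh u^2/r\big]$. Then $M\ge0$, and $\EE M\le r\sqrt k$ by Lemma~\ref{lem:mean}. Since $w(u)\ge r/2$ and $w(u)\ge\nh u^2/(2r)$,
\[
\frac{Z(u)}{w(u)}\le\frac{M+\sqrt k\,\nh u^2/r}{w(u)}\le\frac{2M}r+2\sqrt k,\qquad u\in\rkhs .
\]
Also $\EE|N-k|\le\sqrt{\operatorname{Var}N}\le\sqrt k$. Therefore $\EE T\le5\sqrt k$.

\medskip\noindent\textbf{Step 3: the tail of $T$.}
Replacing one $\xi_i$ by $\varnothing$ changes $Z(u)$ by at most $\nh u\le w(u)$, and $N$ by at most $1$. Lemma~\ref{lem:tail} thus applies with $c=2$. With probability at least $1-\delta$,
\[
T\le5\sqrt k+2\sqrt{2k\log(1/\delta)}+\frac23\log(1/\delta)=2\kappa\sqrt k=\frac{2\lambda kr}{L}.
\]
On this event, \eqref{eq:basic} gives
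\[
D+\lambda\nh{\uh}^2\le2\lambda r\,w(\uh)=\lambda r^2+\lambda\nh{\uh}^2 ,
\]
that is, $D\le\lambda r^2=L^2\kappa^2/(\lambda k)$. The first inequality in \eqref{eq:main} is \eqref{eq:growth} for $\risk_t$, and \eqref{eq:oracle} follows from Theorem~\ref{thm:dec}.
\end{proof}

\subsection{Proofs of the results in Section~\ref{sec:constants}}

\begin{proof}[Proof of Corollary~\ref{cor:compare}]
With $x=\log(1/\delta)$, we have $(\sqrt{2x}+3/2)^2\le4x+9/2\le\frac92(x+\log3)$. It follows that
\[
\kappa(k,\delta)\le C(k,\delta/3),
\]
and item~2 is a consequence of \eqref{eq:main}.

For item~1, we may assume $\delta<1/3$. Apply \eqref{eq:main} at level $3\delta$. Bound one factor $\kappa(k,3\delta)$ by $C(k,\delta)$ and the other by $3+\sqrt{2x}+16x/(3\sqrt k)$.

For item~3, put $b=\kappa(k,\delta)-5/2$, which is at least $1$ when $\delta\le1/4$. In units of $L^2/(\lambda k)$, we have $4D_1\ge b^2$ and $2D_2\ge6C(k,\delta)\ge6+9b\ge25/4+5b$. The sum is at least $\kappa(k,\delta)^2$.
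\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Choose an integer $m\ge2$ such that $c<2v$, where $v=1-1/m$. Let $\PP(X\ge s)=1/s$ for $s\ge1$. Set $Y=1$ if $X\ge m$, and $Y=-1$ otherwise. Both assumptions hold, with $Y_\infty=1$ and $q_{P_\infty}\equiv1$. For $n=mk$, the threshold is $t=m$.

The space $\rkhs$ consists of the constants, normed by their absolute value. For $y=\pm1$ and $|h|\le1$, we have $\ell'_{1/2}(y,h)=-yh/2$. On $[-1,1]$, the two objectives are therefore
\[
\risk_t\pen(h)=h^2-\frac h2,\qquad
\emp_k\pen(h)=h^2-\frac h2\Big(1-\frac{2(k-N)_+}{k}\Big).
\]
They are minimized at the interior points $h^*=1/4$ and $\hh=1/4-(k-N)_+/(2k)$, which are global minimizers by convexity. Since $L=1/2$ and $\lambda=1$,
\[
D=(\hh-h^*)^2=\frac{L^2}{\lambda k}\cdot\frac{(k-N)_+^2}{k}.
\]
By the central limit theorem, $(k-N)/\sqrt k$ converges in law to $\sqrt v\,G$, where $G$ is standard normal. The limit in the statement thus equals
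\[
\PP\Big(G>\sqrt{c\log(1/\delta)/v}\Big)=\delta^{\,c/(2v)+o(1)}\qquad\text{as }\delta\to0 .
\]
Since $c/(2v)<1$, this exceeds $4\delta$ for all small $\delta$.
\end{proof}

\end{document}
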